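# Undecidable Lipschitz bounds for a single convolutional filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified Lipschitz bounds for convolutional neural networks are assembled from the norms of their linear layers. Closed formulas give the norm of a convolution in $l^1$, $l^2$ and $l^\infty$, uniformly in the size of the image. We prove that an exact evaluation is impossible in every other $l^p$ norm, already for one rational filter with one channel and no activation function. For each $p\in(1,\infty)$ with $p\ne2$, no algorithm decides whether a filter on $\mathbb Z^3$ attains the Riesz–Thorin bound, and no algorithm decides whether a filter on $\mathbb Z^4$ satisfies a given Lipschitz bound. In the language of harmonic analysis, inequalities for the Fourier multiplier norm of a trigonometric polynomial are undecidable exactly when $p\notin\{1,2,\infty\}$. Both results extend to finite sums of delays in one continuous variable. The proofs construct filters whose nearly extremal signals encode tilings and computations of Turing machines.

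## 1. Introduction

The Lipschitz constant of a neural network limits the effect of any perturbation of its input, and many guarantees of robustness rest on an upper bound for it. The simplest bound is the product of the norms of the layers [17]. It was refined in the $l^2$ norm by Virmaux–Scaman [19] and Combettes–Pesquet [5]. Pintore and Després [14] extend these bounds to all $l^p$ norms, sharpen them for $p=1$ and $p=\infty$, and adapt them to convolutional networks. They argue that the choice of the norm matters, and they leave the analysis of the other norms as an open direction.

All these bounds take the norm of a linear layer as known. A convolutional layer is given by a filter $k$ and applies to images of any size, so its intrinsic Lipschitz constant is the norm $L_p(k)$ of $v\mapsto k*v$ on $l^p(\mathbb Z^d)$. Formulas are available for $p=1,2,\infty$, and the one for $p=2$ is widely used in practice [16]. None is known for the other exponents. The question is much older than deep learning, since $L_p(k)$ is the norm of the trigonometric polynomial $\hat k$ as a Fourier multiplier [10]. We show that the obstruction is algorithmic undecidability.

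The closest negative result is due to Hendrickx and Olshevsky [9]: for rational $p\neq1,2$, the $l^p$ norm of a finite matrix is NP-hard to approximate. Lipschitz constants of finite ReLU networks are NP-hard as well [19, 12]. These problems are nevertheless decidable. Undecidability is known for the boundedness of matrix products [3], for the spectral gap of quantum lattice systems [6] and for tilings by a single tile [8]. Fritz, Netzer and Thom [7] study the computation of norms of group ring elements on Hilbert spaces, and prove that exact comparison is decidable for free groups. To the best of our knowledge, no undecidability result was known for the $l^p$ norm of a convolution on $\mathbb Z^d$.

We prove the following for every $p\in(1,\infty)\setminus\{2\}$.

- It is undecidable whether a rational filter on $\mathbb Z^3$ attains the bound interpolated from its $l^1$ and $l^2$ norms. For rational $p$, it is undecidable whether $L_p(k)<1$ (Theorem 5.1).
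- Given a rational filter on $\mathbb Z^4$ and a rational number $C$, it is undecidable whether $\|k*v\|_p^p\le C\|v\|_p^p$ for all $v$. For rational $p$ one can take $C=1$ (Theorem 5.5). Every sound certification method therefore misses some 1-Lipschitz filters.
- The same holds for operators $x\mapsto\sum_jc_jx(\cdot-\tau_j)$ on $L^p$ of the line or of the circle (Corollary 5.7).

These statements concern exact comparison. For rational $p$, the constant can still be approximated to any prescribed accuracy (Proposition 2.2).

Section 2 recalls the known bounds and relates filters on different domains. Section 3 contains the analytic estimates, which replace the $l^p$ problem with energies that do not depend on $p$. In Section 4 we encode an arbitrary local rule in one filter. The undecidability theorems are proved in Section 5, and Section 6 lists the remaining questions.

**Notation.** We write $\mathbb Z_N=\mathbb Z/N\mathbb Z$, and $e_1,e_2,\dots$ for the unit vectors. A *filter* or a *signal* on a countable abelian group $\Gamma$ is a finitely supported real function on $\Gamma$. We set $(k*v)(y)=\sum_xk(y-x)v(x)$ and $\check k(x)=k(-x)$, and we denote by $\delta_a$ the indicator function of $\{a\}$. The conjugate exponent of $p$ is $p'$.

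## 2. Convolutional layers

A linear convolutional layer with one channel is a map $v\mapsto k*v+b$. Its Lipschitz constant is
$$
L_p(k)=\sup_{v\ne0}\frac{\|k*v\|_p}{\|v\|_p}.
$$
Complex signals give the same supremum, as one sees by applying the real inequality to $\mathrm{Re}(e^{i\theta}v)$ and averaging over $\theta$.

### 2.1. Previous works

For a filter on $\mathbb Z^d$ one has the classical identities
$$
L_1(k)=L_\infty(k)=\sum_x|k(x)|,\qquad L_2(k)=\max_\xi|\hat k(\xi)|,\qquad L_p(k)=L_{p'}(k).
\tag{2.1}
$$
If $k$ is rational, then $L_1(k)$ is rational and $L_2(k)^2$ is the maximum of a rational polynomial on a product of circles. By Tarski's decision procedure [18], both can be compared exactly with any rational number.

**Definition 2.1 (Riesz–Thorin bound).** $K_{\rm RT}(k)=L_1(k)^\theta L_2(k)^{1-\theta}$, where $\theta=|2/p-1|$.

The Riesz–Thorin theorem [2] states that $L_p(k)\le K_{\rm RT}(k)$.

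The next elementary statement relates $L_p$ to finite images. Assume that $k$ is supported in $\{-\rho,\dots,\rho\}^d$. Let $W_R$ be the matrix which maps the values of $v$ on $\{1-\rho,\dots,R+\rho\}^d$ to those of $k*v$ on $\{1,\dots,R\}^d$, and let $\|W_R\|$ be its induced $l^p$ norm.

**Proposition 2.2.** *For $1\le p<\infty$ one has $\|W_R\|\le L_p(k)\le(1+2\rho/R)^{d/p}\|W_R\|$.*

*Proof.* The first inequality holds because $W_R$ is a submatrix of the convolution. For the second one, sum $\|W_Rv\|_p^p\le\|W_R\|^p\|v\|_p^p$ over all translates of the two cubes. Each output is counted $R^d$ times and each input $(R+2\rho)^d$ times. ∎

**Remark 2.3.** For rational $p$ and $k$, Tarski's procedure applies to $\|W_R\|$. Hence $L_p(k)$ can be approximated to any accuracy, and the inequality $L_p(k)>1$ can be verified in finite time whenever it is true.

### 2.2. Changes of domain

We need two ways of moving a filter without changing its norm. The first one is a discrete form of the extension of multipliers by triangular weights, see [11].

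**Lemma 2.4.** *Let $k$ be a filter on $\mathbb Z^D\times\mathbb Z_N$. Define a filter on $\mathbb Z^{D+1}$ by*
$$
\tilde k(z,y)=\max(1-|y|/N,0)\,k(z,y\bmod N).
$$
*Then $L_p(\tilde k)=L_p(k)$ for all $1\le p<\infty$.*

*Proof.* Cut the last axis into consecutive intervals of length $N$, identify each of them with $\mathbb Z_N$, and apply $k$ on each slab. This operator has norm $L_p(k)$. There are $N$ ways to cut, and $y,y'$ lie in the same interval for $\max(N-|y-y'|,0)$ of them. The mean of the $N$ operators is therefore the convolution with $\tilde k$, so $L_p(\tilde k)\le L_p(k)$.

Conversely, given $v$, set $\tilde v(z,y)=v(z,y\bmod N)$ for $1\le y\le RN$ and $\tilde v=0$ elsewhere. The triangular weights sum to 1 on each residue class. Thus $\tilde k*\tilde v$ coincides with the periodic extension of $k*v$ for $N<y\le(R-1)N$. Letting $R\to\infty$ gives the reverse inequality. ∎

The second one is an instance of the transference principle [4]. Let $\lambda(z)=z_1\sqrt2+z_2\sqrt3+z_3\sqrt5+z_4\sqrt7$. This map is injective on $\mathbb Z^4$, even modulo 1.

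**Lemma 2.5.** *For a filter $k$ on $\mathbb Z^4$ and $1\le p<\infty$, the operator $Tx(t)=\sum_zk(z)x(t-\lambda(z))$ has norm $L_p(k)$ on $L^p(\mathbb R)$ and on $L^p(\mathbb R/\mathbb Z)$.*

*Proof.* Apply $W_R$ to $z\mapsto x(t+\lambda(z))$ and integrate in $t$. This gives $R^4\|Tx\|_p^p\le L_p(k)^p(R+2\rho)^4\|x\|_p^p$, hence the upper bound. For the lower bound, take $x=\sum_zv(z)1_{[\lambda(z),\lambda(z)+\eta]}$, with $\eta$ so small that the intervals occurring in $x$, and those occurring in $Tx$, are disjoint. ∎

## 3. Flat filters

In Sections 3 and 4 we fix $1<p<2$. To a signal $v$ we associate the signal
$$
u=\sigma(v),\qquad\sigma(t)=\mathrm{sign}(t)|t|^{p/2},
$$
so that $\|u\|_2^2=\|v\|_p^p$.

We write $Y\lesssim Z$ if $Y\le c_pCZ$, where $c_p$ depends only on $p$ and $C$ can be computed from the finite data of the construction. These constants never depend on the signal or on the parameter $\varepsilon$ introduced below. We write $Y\asymp Z$ if $Y\lesssim Z\lesssim Y$.

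### 3.1. One flat filter

**Definition 3.1.** A filter $h$ is *flat of weight* $\nu\ge2$ if it takes its values in $\{0,1,-1\}$ and $\check h*h=\nu\delta_0$. It then has exactly $\nu$ nonzero values. We set
$$
P(h)=(\operatorname{supp}h-\operatorname{supp}h)\setminus\{0\},\qquad
X_h(u)=\sum_{x\in\Gamma}\sum_{s\in P(h)}\min(|u(x)|,|u(x+s)|)^2 .
$$

For example, $\delta_{(0,0)}+\delta_{(0,1)}+\delta_{(1,0)}-\delta_{(1,1)}$ is flat of weight 4 on $\mathbb Z\times\mathbb Z_2$.

The next lemma shows that a signal is extremal for a flat filter exactly when the translates of $\operatorname{supp}h$ by the points of its support are disjoint. It is a quantitative relative of the equality case in Clarkson's inequality [13], and its proof uses the $K$-functional of real interpolation [2].

**Lemma 3.2.** *If $h$ is flat of weight $\nu$, then*
$$
\nu\|v\|_p^p-\|h*v\|_p^p\asymp X_h(u)
\qquad\text{and}\qquad
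\|\sigma(h*v)-h*u\|_2^2\lesssim X_h(u).
$$

*Proof.* We begin with the lower bound. For $\tau>0$ let
$$
\phi_\tau(t)=\min_{a+b=t}\left(\tfrac12a^2+\tau|b|\right).
$$
The minimum is reached with $|b|=(|t|-\tau)_+$. It equals $t^2/2$ for $|t|\le\tau$ and $\tau|t|-\tau^2/2$ otherwise. Since $1<p<2$, scaling gives $\int_0^\infty\phi_\tau(t)\tau^{p-3}d\tau=\kappa_p|t|^p$ with $0<\kappa_p<\infty$.

Split $v=a+b$ optimally at every point. Using $\|h*a\|_2^2=\nu\|a\|_2^2$, one gets
$$
\sum_y\phi_\tau((h*v)(y))\le\frac\nu2\|a\|_2^2+\tau\|h*b\|_1
=\nu\sum_x\phi_\tau(v(x))-\tau\sum_yc(y),
\tag{3.1}
$$
where $c(y)=\sum_x|h(y-x)b(x)|-|\sum_xh(y-x)b(x)|\ge0$.

Let $x'-x\in P(h)$. The products $h(y-x)h(y-x')$ are not all zero and their sum over $y$ vanishes, so both signs occur. Hence there is a $y$ with $h(y-x)h(y-x')\neq0$ and $c(y)\ge2\min(|b(x)|,|b(x')|)$. Each $y$ serves at most $\nu^2$ ordered pairs, so
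$$
\sum_yc(y)\ge\frac2{\nu^2}\sum_{x'-x\in P(h)}\big(\min(|v(x)|,|v(x')|)-\tau\big)_+ .
$$
Multiply (3.1) by $\tau^{p-3}$ and integrate. The lower bound follows from $\int_0^\mu(\mu-\tau)\tau^{p-2}d\tau=\mu^p/(p(p-1))$.

For the upper bounds, fix $y$ and let $t_1,\dots,t_\nu$ be the numbers $h(y-x)v(x)$ with $y-x\in\operatorname{supp}h$, in order of decreasing modulus. A pair of points occurs for at most $\nu$ values of $y$, so
$$
\sum_y|t_2|^p\le\nu X_h(u).
\tag{3.2}
$$
Let $\psi(t,t')=p\,tt'\max(|t|,|t'|)^{p-2}$, with $\psi(0,0)=0$. This function is symmetric and odd in each variable. The orthogonality of the translates of $h$ therefore gives
$$
\sum_y\sum_{i<j}\psi(t_i,t_j)=\sum_{\{x,x'\},\,x\ne x'}\psi(v(x),v(x'))\sum_yh(y-x)h(y-x')=0 .
$$
By convexity, $|\sum_it_i|^p\ge|t_1|^p+\sum_{j\ge2}\psi(t_1,t_j)$. Thus
$$
\sum_i|t_i|^p-\Big|\sum_it_i\Big|^p+\sum_{i<j}\psi(t_i,t_j)\le(\nu+\nu^2)|t_2|^p .
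$$
Summing over $y$ and using (3.2) completes the first claim.

Finally, $|\sigma(t)-\sigma(t')|\le2|t-t'|^{p/2}$. Both $\sigma(\sum_it_i)$ and $(h*u)(y)=\sum_i\sigma(t_i)$ are therefore within $2\nu|t_2|^{p/2}$ of $\sigma(t_1)$, and (3.2) gives the second claim. ∎

### 3.2. Combinations of flat filters

Let $D\in\{2,3\}$, and let $h_0,\dots,h_D,h_\star$ be flat filters of the same weight $\nu$. For $0\le\varepsilon\le1$ we define
$$
k_0=\frac1{D+1}\sum_{i=0}^Dh_i,\qquad k_\varepsilon=k_0+\varepsilon(h_0-h_\star),\qquad
\Delta(v)=\nu\|v\|_p^p-\|k_0*v\|_p^p .
\tag{3.3}
$$
The averaging penalizes the signals on which the $h_i$ disagree. The negative weight rewards those on which $h_0$ and $h_\star$ disagree. The two effects are measured by the energies
$$
E(u)=\sum_{i=0}^DX_{h_i}(u)+\sum_{i=1}^D\|(h_i-h_0)*u\|_2^2,\qquad
E_\star(u)=X_{h_\star}(u)+\|(h_\star-h_0)*u\|_2^2 .
$$

**Lemma 3.3.** *One has*
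$$
E(u)\lesssim\Delta(v)
\qquad\text{and}\qquad
\|k_\varepsilon*v\|_p^p-\|k_0*v\|_p^p\lesssim\varepsilon\big(\Delta(v)+E_\star(u)\big).
$$

*Proof.* Let $B(t,\mu)=|t|^p-|\mu|^p-p\,\mathrm{sign}(\mu)|\mu|^{p-1}(t-\mu)$. Then
$$
B(t,\mu)\asymp(\sigma(t)-\sigma(\mu))^2\asymp(t-\mu)^2(|\mu|+|t-\mu|)^{p-2}.
\tag{3.4}
$$
Indeed, the three expressions coincide for $\mu=0$. Otherwise one may assume $\mu=1$ by homogeneity. They are then continuous in $t$, vanish only at $t=1$, do so exactly to second order, and are asymptotic to $|t|^p$ at infinity.

Write $y_i=h_i*v$, $y_\star=h_\star*v$ and $\mu=k_0*v$. Since $\mu$ is the mean of the $y_i$, one has
$$
\Delta(v)=\frac1{D+1}\sum_{i=0}^D\Big(\nu\|v\|_p^p-\|y_i\|_p^p+\sum_\Gamma B(y_i,\mu)\Big).
\tag{3.5}
$$
By Lemma 3.2 and (3.4), $\Delta(v)$ controls every $X_{h_i}(u)$ and every $\|\sigma(y_i)-\sigma(y_0)\|_2^2$. The second estimate of Lemma 3.2 allows us to replace $\sigma(y_i)$ with $h_i*u$. This proves the first claim.

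Let $\eta=y_0-y_\star$. At each point, convexity gives $|\mu+\varepsilon\eta|^p-|\mu|^p\le\varepsilon(|\mu+\eta|^p-|\mu|^p)$, and the definition of $B$ gives
$$
|\mu+\eta|^p-|\mu|^p=B(\mu+\eta,\mu)+B(y_\star,\mu)-B(y_0,\mu)+|y_0|^p-|y_\star|^p .
\tag{3.6}
$$
The last expression in (3.4) increases with $|t-\mu|$, and it is at most multiplied by 4 when $|t-\mu|$ is doubled. Since $\eta=(y_0-\mu)-(y_\star-\mu)$, we obtain
$$
B(\mu+\eta,\mu)\lesssim B(y_0,\mu)+B(y_\star,\mu)\lesssim B(y_0,\mu)+(\sigma(y_\star)-\sigma(y_0))^2 .
$$
We now sum (3.6) over $\Gamma$. By (3.5), $\sum_\Gamma B(y_0,\mu)\lesssim\Delta(v)$. By Lemma 3.2,
$$
\|\sigma(y_\star)-\sigma(y_0)\|_2^2\lesssim E_\star(u)+X_{h_0}(u),\qquad
\|y_0\|_p^p-\|y_\star\|_p^p\le\nu\|v\|_p^p-\|y_\star\|_p^p\lesssim X_{h_\star}(u).
$$
Since $X_{h_0}(u)\lesssim\Delta(v)$, the second claim follows. ∎

## 4. Filters which encode a local rule

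**Definition 4.1.** Let $\mathbb W=\{-1,0,1\}^D$. A *local rule* on $\mathbb Z^D$ consists of a finite alphabet, a set of *marked* letters, and a list of allowed patterns on $\mathbb W$. A colouring of $B+\mathbb W$ by letters is *valid on* $B$ if the pattern around each site of $B$ is allowed.

As in the work of Greenfeld and Tao [8], we represent a colouring by the graph of a function with values in a finite group. A convolution commutes with the translations of this group, so it can only constrain the differences of the function. We deal with this restriction first.

### 4.1. Rules on differences

A *symbol* is an allowed pattern together with a residue in $\mathbb Z_3^D$. Its letter is the central letter of the pattern. For $r\in\mathbb Z^D$ with $0<|r|_\infty\le2$, an ordered pair of symbols $(a,b)$ is *$r$-compatible* if their patterns, centred at $0$ and $r$, agree on the overlap, and the residue of $b$ is that of $a$ plus $r$. In particular $a\ne b$.

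Number the symbols from 1 to $S$ and let $n=3S+3$. Set $s_a=8^a+1$ if the letter of $a$ is marked, and $s_a=8^a$ otherwise. Since $s_{a+1}>5s_a$ and $6s_a<2^n$, one has for integers $\lambda_a$
$$
\sum_a\lambda_as_a\equiv0\pmod{2^n}\quad\text{and}\quad\sum_a|\lambda_a|\le6\qquad\Longrightarrow\qquad\lambda=0 .
\tag{4.1}
$$
In particular, a nonzero difference $s_b-s_a\in\mathbb Z_{2^n}$ determines the ordered pair $(a,b)$.

A pair $(r,g)$, with $0<|r|_\infty\le2$ and $g\in\mathbb Z_{2^n}$, is *forbidden* if $g$ is not equal to $s_b-s_a$ for any $r$-compatible $(a,b)$. Given $f:\mathbb Z^D\to\mathbb Z_{2^n}$, we say that a site $z$ is

- *faulty* if $(r,f(z+r)-f(z))$ is forbidden for some $r$;
- *bad* if $z+\mathbb W$ contains a faulty site, and *good* otherwise;
- a *jump* if $f(z+e_1)-f(z)$ is odd.

**Lemma 4.2.** *(a) A colouring valid on $\mathbb Z^D$ gives a function $f$ without faulty sites, which is odd exactly at the marked letters.*

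*(b) For any $f$, one can assign a sign and a letter to each good site so that the following holds on every box $B$ of good sites. The sign is constant on $B$. If it is $+$, the letters extend to a colouring valid on $B$. If it is $-$, the same is true after the reflection $z\mapsto-z$. For $z,z'\in B$, the difference $f(z')-f(z)$ is odd if and only if exactly one of the two letters is marked.*

*Proof.* For (a), take $f(z)=s_{a(z)}$, where $a(z)$ consists of the pattern around $z$ and of $z\bmod3$.

For (b), let $z$ be good. We claim that on $z+\mathbb W$ one can write
$$
f(y)=c\pm s_{a(y)}
\tag{4.2}
$$
with one constant $c$ and one sign. The difference between the values of $f$ at two distinct points of this window is always of the form $s_b-s_a$ with $a\neq b$. For $y\ne z$, write $f(y)-f(z)=s_{b_y}-s_{a_y}$. Applying (4.1) to $f(y')-f(y)$ shows that any two of the pairs $(a_y,b_y)$ share exactly one coordinate. They must then all share the first coordinate, or all share the second one. The first case gives (4.2) with the sign $+$, and the second with the sign $-$.

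The sign and the constant in (4.2) are determined by $f$ at any three points $x,y,y'$ of the window. Indeed, the pairs determined by $f(y)-f(x)$ and $f(y')-f(x)$ share only the first coordinate if the sign is $+$, and only the second if it is $-$. The common coordinate is $a(x)$.

We assign to $z$ this sign and the letter of $a(z)$. The windows of two adjacent sites have at least three common points, so the sign and $c$ are constant on a box $B$ of good sites. The statement on parity follows. If $z,z+r\in B$ and $0<|r|_\infty\le2$, then $(a(z),a(z+r))$ is $r$-compatible when the sign is $+$, and $(a(z+r),a(z))$ is $r$-compatible when it is $-$. The patterns therefore agree on all overlaps, after reflection in the second case, and they define a valid colouring. ∎

### 4.2. Construction of the filters

We use the following theorem of Seberry Wallis and Whiteman [15] on circulant weighing matrices: *for every prime power $q$, there is a flat filter of weight $q^2$ on $\mathbb Z_{q^2+q+1}$.* Such a filter can be found by exhaustive search.

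Let $(r_i,g_i)$, $1\le i\le F$, be the forbidden pairs, with $0\le g_i<2^n$. Choose integers $n'$ and $m$ such that
$$
2^{n'}\ge(F+1)2^{n+1},\qquad m\ge n'+F .
$$
We set
$$
M=m+1,\qquad G=\mathbb Z_{2^m},\qquad Q=\prod_{j=1}^{m-1}(4^j+2^j+1),\qquad\Gamma=\mathbb Z^D\times G\times\mathbb Z_Q .
$$
Since $Q$ is odd, $G\times\mathbb Z_Q$ is cyclic. Lemma 2.4 thus applies to filters on $\Gamma$.

On $G$, let $\chi_0=1$. For $1\le j\le m$, let $\chi_j$ be equal to $1$ on $2^jG$, to $-1$ on $2^{j-1}G\setminus2^jG$, and to $0$ elsewhere. Set $\pi_0=2^{-m}\chi_0$ and $\pi_j=2^{j-1-m}\chi_j$. Then $\pi_0$ is the uniform probability on $G$, and $\pi_j$ is the difference of the uniform probabilities on $2^jG$ and $2^{j-1}G$. The convolutions with $\pi_0,\dots,\pi_m$ are therefore mutually orthogonal projections whose sum is the identity.

On $\mathbb Z_Q$, let $w_0=w_1=\delta_0$. For $2\le j\le m$, let $w_j$ be flat of weight $4^{j-1}$ with $w_j(0)\ne0$. It is given by the quoted theorem with $q=2^{j-1}$, on a subgroup of $\mathbb Z_Q$. The filters
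$$
\beta_j=\delta_0\otimes\chi_j\otimes w_j,\qquad0\le j\le m,
$$
on $\Gamma$ take their values in $\{0,1,-1\}$ and satisfy
$$
\check\beta_i*\beta_j=0\quad(i\ne j),\qquad\sum_j\check\beta_j*\beta_j=4^m\delta_0 .
\tag{4.3}
$$
We place $\beta_j$ at the point $a_j=(je_1,0,0)$, except for the indices $j=n'+i$ with $1\le i\le F$, for which
$$
a_{n'+i}=\big((n+1)e_1+Mr_i,\ g_i+2^{n+1}i,\ 0\big).
$$

**Definition 4.3.** Let $h_0=\sum_{j=0}^m\delta_{a_j}*\beta_j$. We call the $j$-th term *piece $j$*. For $1\le i\le D$, the filter $h_i$ is obtained from $h_0$ by translating piece 0 by $Me_i$. The filter $h_\star$ is obtained from $h_0$ by translating piece 1 by $Me_1$. We define $k_\varepsilon$ by (3.3), and we set $\nu=4^m$.

**Lemma 4.4.** *The filters $h_0,\dots,h_D,h_\star$ are flat of weight $\nu$. One has $L_1(k_0)=\nu$ and $L_2(k_0)=\sqrt\nu$.*

*Moreover, assume that $f:\mathbb Z^D\to\{0,\dots,2^n-1\}$ has no faulty site. Let $v_R$ be the indicator function of $\{(Mz,f(z),0):z\in\{1,\dots,R\}^D\}$, and let $J_R$ be the number of jumps in $\{1,\dots,R\}^D$. Then*
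$$
\|k_\varepsilon*v_R\|_p^p=\nu\|v_R\|_p^p+2^m\big((1+2\varepsilon)^p-1\big)J_R+O(R^{D-1}).
\tag{4.4}
$$

*Proof.* The signal $h_0*v_R$ is a sum of translated pieces indexed by $(z,j)$. We show that their supports are disjoint. Considering the coordinate in $\mathbb Z^D$ modulo $M$, two of them can meet only if their indices $j$ are distinct and both belong to $\{n+1\}\cup\{n'+1,\dots,n'+F\}$.

On piece $(z,n'+i)$, the coordinate in $G$ is congruent modulo $2^{n'}$ to
$$
f(z)+g_i+2^{n+1}i\in[2^{n+1}i,\,2^{n+1}(i+1))\subset[0,2^{n'}).
$$
Pieces with different values of $i$ are therefore disjoint. On piece $(z',n+1)$, the coordinate in $G$ is congruent to $f(z')$ modulo $2^n$. It can meet piece $(z,n'+i)$ only if $z'=z+r_i$ and $f(z')-f(z)\equiv g_i\pmod{2^n}$, which would make $z$ faulty. Hence $\|h_0*v_R\|_p^p=\nu\|v_R\|_p^p$.

Since $r_i\ne0$, the same argument for a single site shows, with no assumption on the rule, that the pieces of $h_0$ are disjoint. Pieces 0 and 1 are alone in their classes modulo $M$, so the same holds for $h_i$ and $h_\star$. Flatness now follows from (4.3). The $D+1$ copies of piece 0 in $k_0$ are disjoint, so $L_1(k_0)=\nu$. Each $h_i/\sqrt\nu$ is an isometry of $l^2$, and these isometries coincide on $\beta_1$, so $L_2(k_0)=\sqrt\nu$.

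It remains to compare $k_\varepsilon*v_R$ with $h_0*v_R$. They differ only through pieces 0 and 1. We disregard $O(R^{D-1})$ points near the boundary of the cube. At $(Mz,g,0)$ both signals equal 1. At $(Mz+e_1,g,0)$ the first one equals
$$
(-1)^g\big((1+\varepsilon)(-1)^{f(z)}-\varepsilon(-1)^{f(z-e_1)}\big).
$$
Its modulus is $1+2\varepsilon$ if $z-e_1$ is a jump, and 1 otherwise. This gives (4.4). ∎

### 4.3. Arbitrary signals

We now extract functions $f$ from an arbitrary signal $u$ on $\Gamma$. We write the points of $\Gamma$ as $(\omega,g)$, with $\omega\in\mathbb Z^D\times\mathbb Z_Q$ and $g\in G$. For each $\omega$, choose $\gamma(\omega)\in G$ which maximizes $|u(\omega,\cdot)|$, and let $\alpha(\omega)=u(\omega,\gamma(\omega))$. In each of the finitely many cosets of $M\mathbb Z^D$, choose a point $\omega_0$ and set
$$
A(z)=\alpha(\omega_0+Mz),\qquad f(z)=\gamma(\omega_0+Mz)\bmod2^n .
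$$
We denote by $\sum_{(A,f)}$ the sum over these cosets, and we define
$$
\|\nabla A\|^2=\sum_{z}\sum_{i=1}^D(A(z+e_i)-A(z))^2,\qquad
\mathcal G(A,f)=\|\nabla A\|^2+\sum_{z\text{ bad}}A(z)^2 .
$$

**Lemma 4.5.** *One has*
$$
\|u\|_2^2\lesssim\sum_{(A,f)}\|A\|_2^2,\qquad
\sum_{(A,f)}\mathcal G(A,f)\lesssim E(u),\qquad
E_\star(u)\lesssim E(u)+\sum_{(A,f)}\ \sum_{z\text{ jump}}A(z)^2 .
$$

*Proof.* The first estimate holds with the constant $2^m$.

Because of piece 0, the set $P(h_0)$ contains all the nonzero elements of $G$. Hence $\sum_\omega\sum_{g\ne\gamma(\omega)}u(\omega,g)^2\le X_{h_0}(u)$. For the sums $S_0(\omega)=\sum_gu(\omega,g)$ and $S_1(\omega)=\sum_g(-1)^gu(\omega,g)$, this gives
$$
\|S_0-\alpha\|_2^2+\|S_1-(-1)^\gamma\alpha\|_2^2\lesssim E(u).
\tag{4.5}
$$
The value of $(h_i-h_0)*u$ at $(\omega,g)$ is $S_0(\omega-Me_i)-S_0(\omega)$. Together with (4.5), it yields
$$
\sum_{(A,f)}\|\nabla A\|^2\lesssim E(u).
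\tag{4.6}
$$
Because of pieces $n+1$ and $n'+i$, the set $P(h_0)$ contains $(Mr_i,g,0)$ for every $g\equiv g_i\pmod{2^n}$. If $z$ is faulty through the pair $(r_i,g_i)$, then $\min(|A(z)|,|A(z+r_i)|)^2$ is thus a term of $X_{h_0}(u)$. Every bad site is within distance 3 of a site at which such a minimum is reached. Joining the two sites by a shortest lattice path and using (4.6), we get the second estimate, since each edge and each term is used a bounded number of times.

For the third estimate, one has
$$
\|(h_\star-h_0)*u\|_2^2=2^m\sum_\omega(S_1(\omega+Me_1)-S_1(\omega))^2 .
$$
By (4.5) we may replace $S_1$ with $(-1)^\gamma\alpha$. The general term becomes $(A(z+e_1)+A(z))^2$ if $z$ is a jump, and $(A(z+e_1)-A(z))^2$ otherwise. With (4.6), this is of the required form.

Finally, we bound $X_{h_\star}(u)$. Up to sign, an element of $P(h_\star)\setminus P(h_0)$ is $s+Me_1$, where $s$ is the difference between a point of piece 1 and a point of another piece of $h_0$. The support of piece 1 is a full coset of $G$, so $s+G\subset P(h_0)$. Let $\bar s$ be the projection of $s$ on $\mathbb Z^D\times\mathbb Z_Q$. For $x=(\omega,g)$ one has
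$$
\min(|u(x)|,|u(x+s+Me_1)|)\le\min(|\alpha(\omega)|,|\alpha(\omega+\bar s)|)+|\alpha(\omega+\bar s+Me_1)-\alpha(\omega+\bar s)| .
$$
The square of the first term on the right occurs in $X_{h_0}(u)$, and the second term is controlled by (4.6). Hence $X_{h_\star}(u)\lesssim E(u)$. ∎

## 5. Undecidability results

### 5.1. Exactness of the Riesz–Thorin bound

A Wang tile is a unit square with coloured sides. A finite set of such tiles *tiles the plane* if one can place a tile of the set at each site of $\mathbb Z^2$ so that touching sides have the same colour. Berger [1] proved that no algorithm decides this property.

**Theorem 5.1.** *From a finite set of Wang tiles one can compute a rational filter $k$ on $\mathbb Z^3$ such that, for every $p\in(1,\infty)\setminus\{2\}$,*
$$
L_p(k)=K_{\rm RT}(k)\quad\Longleftrightarrow\quad\text{the set tiles the plane}.
$$
*The exactness of the Riesz–Thorin bound is therefore undecidable. For each rational $p$ in this range, it is undecidable whether a rational filter on $\mathbb Z^3$ satisfies $L_p(k)<1$.*

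*Proof.* Take $D=2$. The letters are the tiles, none is marked, and the allowed patterns are the correctly matched $3\times3$ blocks. Let $k=\tilde k_0$ be given by Definition 4.3 and Lemma 2.4. This filter does not depend on $p$, and by (2.1) we may assume $p<2$. By Lemma 4.4, $K_{\rm RT}(k)=\nu^{1/p}$.

If the set tiles the plane, Lemma 4.2(a) and formula (4.4) give $L_p(k_0)^p\ge\nu$. The bound is thus attained.

Otherwise, by compactness, there is an $R$ such that no colouring is valid on a square of side $R$. By Lemma 4.2(b), every square of side $R$ contains a bad site, whatever the function $f$. Join each site to a bad site by a lattice path of length at most $2R$. This gives $\|A\|_2^2\le C_R\,\mathcal G(A,f)$, where $C_R$ depends only on $R$. By Lemmas 4.5 and 3.3, there is then a constant $C$ such that
$$
\|v\|_p^p=\|u\|_2^2\le C\Delta(v)\qquad\text{for all }v .
$$
Hence $L_p(k_0)^p\le\nu-1/C$.

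If $p$ is rational, we choose $m$ to be a multiple of its numerator. Then $\nu^{1/p}$ is an integer, and we divide $k$ by it. ∎

**Remark 5.2.** Before Lemma 2.4 is applied, $k_0$ is an ordinary linear convolutional layer on two-dimensional images, with $2^mQ$ channels. The theorem holds for such layers as well.

### 5.2. Certification of a Lipschitz bound

The filters of Theorem 5.1 never exceed the threshold. We now make the threshold fail exactly when a Turing machine halts. As in [6], halting produces a positive density of marked sites. The difficulty is to choose $\varepsilon$ without knowing the halting time, and the transience of $\mathbb Z^3$ makes this possible.

Let $\mathcal M$ be a deterministic Turing machine. We assume that it starts on the first cell of a blank tape, infinite to the right, and never moves to the left of this cell. It moves by one cell at each step until it halts.

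We represent a cell by a tape symbol and a flag. The flag is the state of the machine if the head is on the cell, and otherwise an arrow pointing towards the head. The cells are updated as follows.

- A cell with a non-halting state writes the new symbol and takes the arrow of the move.
- A cell with a halting state is unchanged.
- A cell with an arrow looks only at the neighbour to which it points. It receives the new state if that neighbour holds a head moving towards it, and it is unchanged otherwise.

We define a local rule on $\mathbb Z^3$. A letter consists of three *wall bits* $b_1,b_2,b_3$ and three cells $c_1,c_2,c_3$. It is marked if $b_1=b_2=b_3=1$. For the cells $c_i$, time runs along $e_i$ and the tape along $e_j$, where $j=i+1$ modulo 3. At each site $z$ and for each $i$ we impose the following conditions.

1. One has $b_i(z+e_l)=b_i(z)$ for $l\ne i$.
2. If $b_i(z)=1$, then $c_i(z)$ is blank. Its flag is the initial state if $b_j(z)=1$, and the left arrow otherwise.
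3. If $b_i(z+e_i)=0$, then $c_i(z+e_i)$ is the update of $c_i(z)$, whose neighbours are $c_i(z\pm e_j)$.
4. If $b_i(z+e_i)=1$, then the flag of $c_i(z)$ is an arrow or a halting state.

**Lemma 5.3.** *(a) If $\mathcal M$ halts, there is a colouring valid on $\mathbb Z^3$ whose marked letters occupy $T\mathbb Z^3$, for some $T\ge2$.*

*(b) Assume that $\mathcal M$ does not halt. Consider a colouring valid on $B=z+\{0,\dots,T\}^3$, with a marked letter at $z$. Then, for $y\in B$, one has $b_i(y)=1$ if and only if $y_i=z_i$.*

*Proof.* For (a), take $T$ larger than the halting time plus 1. Set $b_i(y)=1$ exactly when $T$ divides $y_i$. Let $c_i(y)$ be the cell number $y_j\bmod T$ at time $y_i\bmod T$. No cell looks beyond its own portion of tape, so the four conditions hold.

For (b), condition 1 shows that $b_i(y)$ depends only on $y_i$ in $B$. Assume that the claim fails. Let $t\in\{1,\dots,T\}$ be minimal such that $b_i(z+te_i)=1$ for some $i$. Consider the cells $c_i(z+t'e_i+xe_j)$ with $0\le t',x<t$. By condition 2, the row $t'=0$ is the initial configuration. At time $t'$ the head is at a position at most $t'$, so no cell of the row looks outside the square. By condition 3 and induction, row $t'$ is the configuration at time $t'$. Condition 4 then forces a halting state at time $t-1$, which is a contradiction. ∎

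The next lemma is the well-known boundedness of effective resistances in three dimensions.

**Lemma 5.4.** *There is an absolute constant $C$ such that, for every finite cube $B\subset\mathbb Z^3$, every $A:B\to\mathbb R$ and all $y,z\in B$, one has $(A(z)-A(y))^2\le C\,e(B)$. Here $e(B)$ is the sum of the squared differences of $A$ along the edges of $B$.*

*Proof.* Let $B'\subset B''\subset B$ be cubes, where $B''$ has side $l$ and $B'$ has side at least $l/2$. Denote the means of $A$ on them by $A_{B'}$ and $A_{B''}$. The discrete Poincaré inequality on $B''$ gives
$$
(A_{B'}-A_{B''})^2\le8l^{-3}\sum_{B''}(A-A_{B''})^2\le C'l^{-1}e(B).
$$
Any site of $B$ is the first term of a nested sequence of cubes, of sides $1,2,4,\dots$, which ends with $B$. Since $\sum_j2^{-j/2}$ converges, $A(y)$ and $A(z)$ are both within $C''e(B)^{1/2}$ of $A_B$. ∎

**Theorem 5.5.** *Let $p\in(1,\infty)\setminus\{2\}$. No algorithm decides, given a rational filter $k$ on $\mathbb Z^4$ and a rational number $C$, whether*
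$$
\|k*v\|_p^p\le C\|v\|_p^p\qquad\text{for all signals }v .
$$
*If $p$ is rational, the problem remains undecidable for $C=1$.*

*Proof.* Assume first that $p<2$. We apply Section 4 to the rule of $\mathcal M$, with $D=3$. We show how to compute a rational $\varepsilon>0$ such that
$$
L_p(k_\varepsilon)^p\le\nu\quad\Longleftrightarrow\quad\mathcal M\text{ does not halt}.
\tag{5.1}
$$

If $\mathcal M$ halts, Lemmas 5.3(a) and 4.2(a) give a function $f$ with no faulty site and a positive density of jumps. By (4.4), $L_p(k_\varepsilon)^p>\nu$ for every $\varepsilon\in(0,1]$.

Assume now that $\mathcal M$ does not halt. We claim that, for every $f$ and every finitely supported $A$,
$$
\sum_{z\text{ jump}}A(z)^2\le C_0\,\mathcal G(A,f),
\tag{5.2}
$$
where $C_0$ is an absolute constant. Call a good site with a marked letter a *corner*. By Lemma 4.2(b), if $z$ is a jump, then $z$ or $z+e_1$ is bad or is a corner. It is thus enough to bound the sum of $A(z)^2$ over the corners. We treat those of sign $+$; the others are treated in the same way after reflection.

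For such a corner $z$, let $B(z)=z+\{0,\dots,T\}^3$ be the largest cube of good sites, where $T=\infty$ is allowed. These cubes are pairwise disjoint. Indeed, assume that $y\in B(z)\cap B(z')$ and, say, $z_i<z_i'$. Replacing $y_i$ with $z'_i$ gives a site which still lies in both cubes. By Lemmas 4.2(b) and 5.3(b), its bit $b_i$ equals 1 because it lies in $B(z')$, and 0 because it lies in $B(z)$. This is impossible.

Each site therefore belongs to at most 8 of the enlarged cubes $B^*(z)=B(z)+\{0,1\}^3$. If $B(z)$ is finite, then $B^*(z)$ contains a bad site $y$ by maximality. If it is infinite, it contains a finite cube which contains $z$ and a site $y$ with $A(y)=0$. In both cases Lemma 5.4 gives
$$
A(z)^2\le2C\,e(B^*(z))+2\sum_{y\in B^*(z),\ y\text{ bad}}A(y)^2 .
$$
Summing over the corners proves (5.2).

Estimate (5.2) and Lemmas 4.5 and 3.3 give $E_\star(u)\lesssim E(u)\lesssim\Delta(v)$. The second part of Lemma 3.3 then yields
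$$
\|k_\varepsilon*v\|_p^p\le\|k_0*v\|_p^p+C_1\varepsilon\Delta(v)=\nu\|v\|_p^p-(1-C_1\varepsilon)\Delta(v).
$$
Fix once and for all integer upper bounds for the finitely many constants which depend only on $p$. Then $C_1$ is a positive integer which can be computed from the description of $\mathcal M$, without running it. Since $\Delta(v)\ge0$, the choice $\varepsilon=1/C_1$ proves (5.1).

Lemma 2.4 turns $k_\varepsilon$ into a rational filter $k$ on $\mathbb Z^4$ with the same norm. The halting problem is undecidable, so the first claim follows with $C=\nu$. For $p>2$ we carry out the construction for $p'$. By (2.1), $L_{p'}(k)^{p'}\le\nu$ is equivalent to $L_p(k/\nu)^p\le1/\nu$. For rational $p$ we normalize the threshold as in Theorem 5.1. ∎

**Corollary 5.6.** *Let $p\in(1,\infty)\setminus\{2\}$ be rational, and consider rational filters on $\mathbb Z^4$.*

*(a) An algorithm which accepts only filters with $L_p(k)\le1$ fails to accept infinitely many of them, even if it is allowed to run forever on the filters it does not accept.*

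*(b) There is no computable image size $R(k)$ such that $\|W_{R(k)}\|\le1$ always implies $L_p(k)\le1$.*

*Proof.* Assume that an algorithm as in (a) misses only finitely many filters. Add them to it, and run it in parallel with the verification of $L_p(k)>1$ from Remark 2.3. This decides whether $L_p(k)\le1$, contrary to Theorem 5.5. A function $R(k)$ as in (b) would also decide this inequality, by Tarski's procedure. ∎

**Corollary 5.7.** *For $p\in(1,\infty)\setminus\{2\}$, consider the operators $Tx=\sum_jc_jx(\cdot-\tau_j)$ on $L^p(\mathbb R)$ or on $L^p(\mathbb R/\mathbb Z)$. The sum is finite, the $c_j$ are rational, and the $\tau_j$ are integer combinations of $\sqrt2,\sqrt3,\sqrt5,\sqrt7$. Given $T$ and a rational $C$, both $\|T\|^p<C$ and $\|T\|^p\le C$ are undecidable.*

*Proof.* A filter on $\mathbb Z^3$ keeps its norm when it is viewed on $\mathbb Z^4$. Apply Lemma 2.5 to the filters of Theorems 5.1 and 5.5, with $C=\nu$ if $p<2$. If $p>2$, divide them by $\nu$ and take $C=1/\nu$. ∎

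## 6. Conclusion

Whether a convolutional filter satisfies a given $l^p$ Lipschitz bound on images of all sizes is decidable, in all dimensions, if and only if $p\in\{1,2,\infty\}$. The $l^1$ and $l^\infty$ norms advocated in [14], together with the usual $l^2$ norm, are thus the only $l^p$ norms in which the basic ingredient of the layerwise bounds can always be evaluated exactly. In the other norms, no hierarchy of checkable certificates covers all valid bounds. For rational $p$, contractive Fourier multipliers admit no effective characterization, even among trigonometric polynomials.

The filters that we construct are very large, and the results do not preclude good approximate bounds for trained networks. Three questions remain open. The first is whether strict contraction is decidable for single-channel filters on $\mathbb Z$ and $\mathbb Z^2$; our construction spends one dimension on the finite group. The second is whether Theorem 5.5 holds on $\mathbb Z^3$; our proof needs Lemma 5.4, which fails in the plane. The third is whether undecidability persists for filters with a fixed support.

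## References

[1] R. Berger, *The undecidability of the domino problem*, Mem. Amer. Math. Soc., 66 (1966).

[2] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[3] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., 41 (2000), pp. 135–140.

[4] R. R. Coifman and G. Weiss, *Transference Methods in Analysis*, CBMS Regional Conf. Ser. in Math. 31, AMS, 1977.

[5] P. L. Combettes and J.-C. Pesquet, *Lipschitz certificates for layered network structures driven by averaged activation operators*, SIAM J. Math. Data Sci., 2 (2020), pp. 529–557.

[6] T. S. Cubitt, D. Pérez-García, and M. M. Wolf, *Undecidability of the spectral gap*, Nature, 528 (2015), pp. 207–211.

[7] T. Fritz, T. Netzer, and A. Thom, *Can you compute the operator norm?*, arXiv:1207.0975.

[8] R. Greenfeld and T. Tao, *Undecidability of translational monotilings*, arXiv:2309.09504.

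[9] J. M. Hendrickx and A. Olshevsky, *Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2802–2812.

[10] L. Hörmander, *Estimates for translation invariant operators in $L^p$ spaces*, Acta Math., 104 (1960), pp. 93–140.

[11] M. Jodeit, *Restrictions and extensions of Fourier multipliers*, Studia Math., 34 (1970), pp. 215–226.

[12] M. Jordan and A. G. Dimakis, *Exactly computing the local Lipschitz constant of ReLU networks*, arXiv:2003.01219.

[13] J. Lamperti, *On the isometries of certain function-spaces*, Pacific J. Math., 8 (1958), pp. 459–466.

[14] M. Pintore and B. Després, *Computable Lipschitz bounds for deep neural networks*, arXiv:2410.21053.

[15] J. Seberry Wallis and A. L. Whiteman, *Some results on weighing matrices*, Bull. Austral. Math. Soc., 12 (1975), pp. 433–447.

[16] H. Sedghi, V. Gupta, and P. M. Long, *The singular values of convolutional layers*, ICLR, 2019.

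[17] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus, *Intriguing properties of neural networks*, ICLR, 2014.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.

[19] A. Virmaux and K. Scaman, *Lipschitz regularity of deep neural networks: analysis and efficient estimation*, NeurIPS, 2018.
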